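\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{{\bf Proof:}}{~$\dashv$\par}
\def\N{\mathbb{N}}
\def\LIK{\mathbf{LIK4}}
\def\BK{\mathbf{BiLIK4}}
\def\BD{\mathbf{BiLIKD4}}
\def\BS{\mathbf{BiLIS4}}
\def\BT{\mathbf{BiLIK4t}}
\def\Lg{\mathbf{L}}
\def\Tower{\mathbf{Tower}}
\def\Ff{\mathbf{F}_4}
\def\tow{\mathtt{tow}}
\def\wow{\mathtt{wow}}
\def\tp{\mathtt{tp}}
\def\rk{\mathtt{rk}}
\def\en{\mathtt{end}}
\def\dimp{\mathbin{-\!\!\!<}}
\def\up{\langle\leq\rangle}
\def\dn{\langle\geq\rangle}
\begin{document}
\title{Intuitionistic modal logic $\LIK$ with dual implication is $\Tower$-complete, and remains decidable with converse modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{abstract}
We show that the extension of $\LIK$ by dual implication is $\Tower$-complete, and that it keeps the finite frame property and remains decidable when the adjoints of $\square$ and $\lozenge$ are added as well.
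The second result holds for all multimodal variants given by regular inclusions between accessibility relations.
It places them in the class $\Ff$, and we show that one bimodal variant is $\Ff$-complete.
\end{abstract}
Bi-intuitionistic modal logic. Converse modalities. Finite frame property. Complexity.

\section{Introduction}
Balbiani, Gencer and Tinchev~\cite{BGT} prove that $\LIK$, the logic of transitive, forward confluent and downward confluent frames, has the finite frame property and is decidable.
They also suggest adding Rauszer's dual implication.
For this extension $\BK$, and for its serial and reflexive variants $\BD$ and $\BS$, both properties had already been established by Fern\'andez-Duque, McLean and Zenger~\cite{FMZ23}.
The complexity of these logics is left open in~\cite[Question~7]{Zenger}.
We prove three results.
\begin{enumerate}
\item The logic $\BT$, obtained by adding converse modalities to $\BK$, has the finite frame property and is decidable.
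So are all its multimodal variants given by a regular signature (Section~\ref{sem}).
They belong to the class $\Ff$ of iterated-tower time (Proposition~\ref{p1}).
\item The converse-free logics $\BK$, $\BD$ and $\BS$ are $\Tower$-complete (Proposition~\ref{p2}).
This answers the above question for the transitive logics.
\item If a second pair of modalities is interpreted by a subrelation of the transitive relation, the logic becomes $\Ff$-complete, with or without converse (Proposition~\ref{p3}).
\end{enumerate}
Thus the first bound is optimal for the family as a whole, and the second cannot be extended to that family.
We do not determine the exact complexity of $\BT$ itself: it is $\Tower$-hard and in $\Ff$.

Section~\ref{trees} contains our tools about trees.
Sections~\ref{syn}--\ref{can} give the syntax, the semantics, the axiomatization and the canonical model.
The first result is proved in Sections~\ref{unr} and~\ref{ffp}, the second in Sections~\ref{ske}--\ref{tower}, and the third in Sections~\ref{mac} and~\ref{cou}.

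\section{Some notations}
We write $s(R\circ S)t$ if $sRu$ and $uSt$ for some $u$, and $R(s)$ for $\{t: sRt\}$.

A relation $R$ between two preordered sets is {\em confluent}\/ if, whenever $sRt$,
\begin{itemize}
\item for each $s'\geq s$ there is $t'\geq t$ with $s'Rt'$ (forward confluence),
\item for each $s'\leq s$ there is $t'\leq t$ with $s'Rt'$ (downward confluence).
\end{itemize}
It suffices to check this for the steps of a relation generating $\leq$.
Monotone maps are confluent, and so are unions and compositions of confluent relations.

Let $\tow(0)=\wow(0)=1$, $\tow(k+1)=2^{\tow(k)}$ and $\wow(k+1)=\tow(\wow(k))$.
We use two classes of Schmitz~\cite{Schmitz}.
$\Tower$ consists of the problems decidable in time $\tow(f(n))$ with $f$ elementary, and its reductions are elementary.
$\Ff$ consists of the problems decidable in time $\wow(f(n))$ with $f$ a fixed iterate of $\tow$, and its reductions run in time bounded by such an iterate.
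The inclusion of $\Tower$ in $\Ff$ is strict.

\section{Oriented trees}\label{trees}
An {\em oriented tree}\/ is a possibly infinite tree in which every edge has a lower end and an upper end.
It carries the partial order generated by its edges.
A path is {\em monotone}\/ if it only ascends or only descends.
Let $(W,\leq)$ be a preordered set.

\begin{lemma}[Transport]\label{transport}
Let $R$ be confluent on $W$, let $T$ be an oriented tree and let $f:T\to W$ be monotone.
If $f(x)Rt$ then there is a monotone $g:T\to W$ with $g(x)=t$ and $f(y)Rg(y)$ for all $y\in T$.
\end{lemma}
\begin{proof}
Choose $g(y)$ by induction on the distance from $x$ to $y$.
\end{proof}

A {\em labelling of size $p$}\/ is a monotone map $\lambda$ from $W$ to a poset with at most $p$ elements.
By recursion on $\lambda(s)$, downwards for $\lambda^\uparrow$ and upwards for $\lambda^\downarrow$, put
\begin{align*}
\lambda^\uparrow(s)&=\{(\lambda(t),\lambda^\uparrow(t)): t\geq s,\ \lambda(t)\neq\lambda(s)\},\\
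\lambda^\downarrow(s)&=\{(\lambda(t),\lambda^\downarrow(t)): t\leq s,\ \lambda(t)\neq\lambda(s)\}.
\end{align*}
Let $\lambda^+(s)=(\lambda(s),\lambda^\uparrow(s),\lambda^\downarrow(s))$.
The next lemma is a form of the counting of labelled trees in~\cite{BDF} and~\cite[Section~3]{BGT}.

\begin{lemma}\label{count}
If $\lambda$ is a labelling of size $p$ then $\lambda^+$ is a labelling of size $\tow(p+1)$.
\end{lemma}
\begin{proof}
Put $(a,U,D)\leq(a',U',D')$ if either $a<a'$, or $a=a'$, $U\supseteq U'$ and $D\subseteq D'$.
This is a partial order for which $\lambda^+$ is monotone.
List the values of $\lambda$ so that greater values come first.
Let $n_k$ count the pairs $(\lambda(s),\lambda^\uparrow(s))$ with $\lambda(s)$ among the first $k$ values.
Then $n_0=0$ and $n_{k+1}\leq n_k+2^{n_k}$, so $n_k<\tow(k)$.
The dual count is the same, and $\tow(p)^2\leq\tow(p+1)$.
\end{proof}

Given a labelling $\lambda_0$, put $\lambda_{k+1}=\lambda_k^+$.

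\begin{lemma}\label{copy}
Let $T$ be an oriented tree in which every simple path from $x$ consists of at most $k$ monotone paths.
If $f:T\to W$ is monotone and $\lambda_k(f(x))=\lambda_k(t)$, then there is a monotone $g:T\to W$ with $g(x)=t$ and $\lambda_0(g(y))=\lambda_0(f(y))$ for all $y\in T$.
\end{lemma}
\begin{proof}
If $k=0$ then $T=\{x\}$.
Assume the claim for $k$, consider the case $k+1$, and write $\lambda$ for $\lambda_k$.
Starting from $g(x)=t$, we define $g$ on the nodes $y\geq x$ so that
$$\lambda(f(y))=\lambda(g(y))\quad\mbox{and}\quad\lambda^\uparrow(f(y))\subseteq\lambda^\uparrow(g(y)).$$
Let $z$ be an upper neighbour of $y$.
If $\lambda(f(z))=\lambda(f(y))$, put $g(z)=g(y)$.
Otherwise $(\lambda(f(z)),\lambda^\uparrow(f(z)))\in\lambda^\uparrow(g(y))$, which provides $g(z)\geq g(y)$.
Treat the nodes $y\leq x$ dually.

For each node $y$ treated so far, let $T_y$ consist of the nodes whose path from $x$ has $y$ as its last treated node.
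Simple paths from $y$ in $T_y$ consist of at most $k$ monotone paths.
The induction hypothesis extends $g$ to each of the disjoint trees $T_y$.
\end{proof}

\section{Syntax}\label{syn}
Given a finite set $I$ of indices, {\em formulas}\/ are generated from atoms $p$ by
$$A::=p\mid\top\mid\bot\mid A\wedge A\mid A\vee A\mid A\to A\mid A\dimp A\mid\square_iA\mid\lozenge_iA\mid\blacksquare_iA\mid\blacklozenge_iA$$
where $i\in I$.
The connective $\dimp$ is the dual implication of Rauszer~\cite{Rauszer}.
A formula is {\em converse-free}\/ if it contains no $\blacksquare_i$ and no $\blacklozenge_i$.
We omit the index when it is clear, and abbreviate $A\to\bot$ by $\neg A$.

We write $\|A\|$ for the length of $A$, $\Sigma_A$ for its set of subformulas, and $d(A)$ for the nesting depth of $\to,\dimp,\blacksquare_i,\blacklozenge_i$ in $A$.
Thus $|\Sigma_A|\leq\|A\|$ and $d(A)<\|A\|$.

\section{Relational semantics}\label{sem}
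A {\em frame}\/ is a nonempty preordered set $(W,\leq)$ with a confluent relation $R_i$ for each $i\in I$.
A {\em model}\/ also has a valuation $V$ of the atoms by upward closed sets.
Atoms, $\top$, $\bot$, $\wedge$ and $\vee$ are interpreted as usual, and
\begin{itemize}
\item $s\models A\to B$ iff every $t\geq s$ satisfying $A$ satisfies $B$,
\item $s\models A\dimp B$ iff some $t\leq s$ satisfies $A$ and not $B$,
\item $s\models\square_iA$ iff every $t\in R_i(s)$ satisfies $A$,
\item $s\models\lozenge_iA$ iff some $t\in R_i(s)$ satisfies $A$,
\item $s\models\blacksquare_iA$ iff $u\models A$ for all $t,u$ with $t\geq s$ and $uR_it$,
\item $s\models\blacklozenge_iA$ iff $u\models A$ for some $t,u$ with $t\leq s$ and $uR_it$.
\end{itemize}
By induction on $A$, the set $V(A)=\{s:s\models A\}$ is upward closed.
A model {\em refutes}\/ $A$ if $V(A)\neq W$.
The clauses for $\square$ and $\lozenge$ are the local ones of~\cite{BD,BGGO}.
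The last two clauses make $\blacklozenge$ the left adjoint of $\square$, and $\blacksquare$ the right adjoint of $\lozenge$.
Bi-intuitionistic logics with such adjoints, over other classes of frames, are studied in~\cite{GPT,SS}.

For a word $w=i_1\ldots i_k$, let $R_w=R_{i_1}\circ\cdots\circ R_{i_k}$, with $R_\varepsilon$ the identity.
Define $\square_w$ and $\lozenge_w$ likewise.
A {\em signature}\/ is a triple $G=(I,P,J)$ with $P\subseteq I\times I^*$ finite and $J\subseteq I$.
A {\em $G$-frame}\/ is a frame in which $R_w\subseteq R_i$ for all $(i,w)\in P$, and $R_i$ is serial for all $i\in J$.

Let $L_i$ be the set of words obtained from the word $i$ by zero or more replacements of a letter $j$ by a word $w$ with $(j,w)\in P$.
In a $G$-frame, $R_w\subseteq R_i$ for all $w\in L_i$.
We call $G$ {\em regular}\/ if every $L_i$ is a regular language.
Transitive frames are given by $I=\{1\}$, $P=\{(1,11)\}$ and $J=\emptyset$.
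Seriality is added by taking $J=\{1\}$, and reflexivity by adding $(1,\varepsilon)$ to $P$.
These three signatures are regular.

\section{Axiomatization}
Let $\Lg_G$ be the least set of formulas that contains all instances of the intuitionistic axioms and of
\begin{itemize}
\item[$(\mathbf{Ad})$] $\square_i(A\vee B)\to\lozenge_iA\vee\square_iB$,
\item[$(\mathbf{Af})$] $\lozenge_i(A\to B)\to(\square_iA\to\lozenge_iB)$,
\item[$(\mathbf{P})$] $\square_iA\to\square_wA$ and $\lozenge_wA\to\lozenge_iA$, for $(i,w)\in P$,
\item[$(\mathbf{J})$] $\lozenge_i\top$, for $i\in J$,
\end{itemize}
and that is closed under modus ponens and under both directions of the rules
$$\frac{A\to B\vee C}{(A\dimp B)\to C}\qquad\frac{A\to\square_iB}{\blacklozenge_iA\to B}\qquad\frac{\lozenge_iA\to B}{A\to\blacksquare_iB}.$$
We write $\vdash A$ for $A\in\Lg_G$.
As for any adjoints, $\square_i$ and $\lozenge_i$ are monotone, $\square_i$ commutes with finite conjunctions and $\lozenge_i$ with finite disjunctions.
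The rules also give $\vdash A\to B\vee(A\dimp B)$, $\vdash A\to\square_i\blacklozenge_iA$ and $\vdash\lozenge_i\blacksquare_iA\to A$.
The axioms are true in every $G$-model and the rules preserve truth in a model, so $\Lg_G$ is sound.

$\BT$ is $\Lg_G$ for the signature of transitive frames, and $\BK$ is its converse-free part.
$\BD$ and $\BS$ are the converse-free parts for the serial and the reflexive signature.
By Lemma~\ref{canon} below, the last three are the transitive logics of~\cite{FMZ23}, and $\BT$ is conservative over $\LIK$.

\section{Canonical model}\label{can}
The construction follows those for positive modal logic~\cite{Dunn} and for local modalities~\cite{BGGO,FMZ23}.
The worlds are the prime theories of $\Lg_G$, ordered by inclusion, and $V(p)=\{s:p\in s\}$.
We put $sR_it$ if $\{B:\square_iB\in s\}\subseteq t\subseteq\{B:\lozenge_iB\in s\}$.
We use the standard separation property: if no finite conjunction from $\Gamma$ provably implies a finite disjunction from $\Delta$, then some prime theory contains $\Gamma$ and is disjoint from $\Delta$.

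\begin{lemma}\label{exist}
Let $s$ be a prime theory.
\begin{enumerate}
\item If $\lozenge B\in s$ for all finite conjunctions $B$ from $\Gamma$, then some $t\in R(s)$ contains $\Gamma$.
\item If $\square B\notin s$ for all finite disjunctions $B$ from $\Delta$, then some $t\in R(s)$ is disjoint from $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (1) fails, then $\vdash B\to(C\to D)$ with $\lozenge B\in s$, $\square C\in s$ and $\lozenge D\notin s$.
Hence $\lozenge(C\to D)\in s$, contradicting $(\mathbf{Af})$.
If (2) fails, then $\vdash C\to D\vee B$ with $\square C\in s$, $\lozenge D\notin s$ and $\square B\notin s$.
Hence $\square(D\vee B)\in s$, contradicting $(\mathbf{Ad})$.
\end{proof}

\begin{lemma}\label{canon}
If $A\notin\Lg_G$ then some $G$-model refutes $A$.
\end{lemma}
\begin{proof}
Let $sRt$.
For $s'\supseteq s$, apply Lemma~\ref{exist}(1) to $s'$ and $t$.
For $s'\subseteq s$, apply Lemma~\ref{exist}(2) to $s'$ and the complement of $t$.
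This gives confluence.
The inclusions follow from $(\mathbf{P})$, and seriality from $(\mathbf{J})$ and Lemma~\ref{exist}(1).

Some prime theory omits $A$, so it remains to show by induction that $s\models B$ iff $B\in s$.
The intuitionistic cases are standard, and Lemma~\ref{exist} deals with $\square$ and $\lozenge$.
In the other cases, one direction follows from the three theorems listed after the rules, and the other requires the following witnesses.

If $B\dimp C\in s$, then $\not\vdash B\to C\vee D$ for all $D\notin s$.
So some prime $t\subseteq s$ contains $B$ and omits $C$.

If $\blacksquare B\notin s$, then $\not\vdash\lozenge C\to B$ for all $C\in s$.
So some prime $u$ omits $B$ and contains all these $\lozenge C$.
Lemma~\ref{exist}(1) gives $t\supseteq s$ with $uRt$.

If $\blacklozenge B\in s$, then $\not\vdash B\to\square C$ for all $C\notin s$.
So some prime $u$ contains $B$ and omits all these $\square C$.
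Lemma~\ref{exist}(2) gives $t\subseteq s$ with $uRt$.
\end{proof}

\section{Unravelling}\label{unr}
The idea of using acyclic orders with boundedly many changes of direction comes from~\cite{FMZ23}.
To accommodate converse modalities, we relate a walk to the suffixes of other walks.

\begin{lemma}\label{unravel}
If a $G$-model refutes $A$, then so does a $G$-model whose order is a disjoint union of oriented trees in which every simple path consists of at most $2\|A\|$ monotone paths.
\end{lemma}
\begin{proof}
Let $m=\|A\|-1$.
A {\em walk}\/ is a sequence $\sigma=(s_0,l_0)\ldots(s_k,l_k)$ in $W\times\{0,\ldots,m\}$ such that, for $0<j\leq k$, we have $l_j\in\{l_{j-1},l_{j-1}+1\}$, $s_{j-1}\leq s_j$ if $l_j$ is even, and $s_{j-1}\geq s_j$ if $l_j$ is odd.
Put $\en(\sigma)=s_k$ and call $\rk(\sigma)=l_k$ its {\em rank}.
If $k>0$, the parent of $\sigma$ is obtained by deleting the last pair.
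Place $\sigma$ above its parent if its rank is even, and below otherwise.
Let $\leq'$ be the order of the resulting oriented forest.

A simple path first moves towards a root and then away from it.
Give each edge the rank of its child end.
On each of the two parts, these ranks vary monotonically, and edges of equal rank are traversed in the same direction.
So the path consists of at most $2(m+1)$ monotone paths.

If $\sigma\leq'\tau$ then $\en(\sigma)\leq\en(\tau)$.
Moreover, either the ranks are equal, or they differ by $1$ and $\rk(\sigma)$ is odd.
Indeed, this holds for edges and is a transitive property.

Put $\sigma R_i'\tau$ if $\tau$ has a suffix $(t_0,l_0)\ldots(t_k,l_k)$ with $s_jR_it_j$ for all $j$.
This relation preserves ranks, and the inclusions required by $G$ hold pointwise.
Suppose $\sigma R_i'\tau$.
If $\sigma$ has a parent, it is related to the parent of $\tau$.
By confluence of $R_i$, each child of $\sigma$ is related to a child of $\tau$.
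In both cases the two edges have the same orientation, so $R'_i$ is confluent.

Witnesses can be lifted as follows.
If $\en(\sigma)R_it$, then Lemma~\ref{transport} gives $\tau$ with $\sigma R_i'\tau$ and $\en(\tau)=t$; in particular, seriality is preserved.
If $uR_i\en(\tau)$, then the one-term walk $(u,\rk(\tau))$ is $R'_i$-related to $\tau$.
If $\rk(\sigma)<m$, then every world above (below) $\en(\sigma)$ is the end of a child above (below) $\sigma$.

Let $\sigma$ satisfy the same atoms as $\en(\sigma)$.
By induction on $B$, the preceding facts show that $\sigma\models B$ iff $\en(\sigma)\models B$ whenever $\rk(\sigma)+d(B)\leq m$.
Hence $(s,0)\not\models A$ if $s\not\models A$.
\end{proof}

\section{Finite frame property}\label{ffp}
Let $G$ be regular.
Fix a morphism $\eta$ from $I^*$ to a finite monoid $H$ such that every $L_i$ is a union of fibres of $\eta$.
Consider a $G$-model and a formula $A$.
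For $c\in H$ and $X\subseteq W$, let
$$\mathtt{pre}_c(X)=\{s: R_w(s)\cap X\neq\emptyset\mbox{ for some }w\mbox{ with }\eta(w)=c\}.$$
By confluence, $\mathtt{pre}_c$ preserves upward closure and downward closure.
Let $\lambda_0(s)$ record which of the upward closed sets
$$V(B),\qquad\mathtt{pre}_c(V(B)),\qquad W\setminus\mathtt{pre}_c(W\setminus V(B))\qquad(B\in\Sigma_A,\ c\in H)$$
contain $s$.
This is a labelling of size $2^{(1+2|H|)\|A\|}$.
Let $\preceq$ be the union of all confluent relations that only relate worlds with equal values of $\lambda_0$.
It is a confluent preorder.

The next lemma is related to filtration via bisimulation~\cite{Shehtman} and to filtration for regular grammar logics~\cite{KSZ}.

\begin{lemma}\label{filter}
Suppose that the model refutes $A$ and that $\preceq$ contains an equivalence relation with $p$ classes.
Then some $G$-model with $p$ worlds refutes $A$.
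\end{lemma}
\begin{proof}
The worlds are the classes $[s]$, and $\leq'$ is the transitive closure of $\{([s],[t]):s\leq t\}$.
If $[s]\leq'[t]$, then every formula of $\Sigma_A$ true at $s$ is true at $t$.
Let $[s]$ satisfy the atoms of $\Sigma_A$ true at $s$, and no others.

The quotient map $q$ is monotone, hence confluent.
The relation $Z=\{([s],t):s\preceq t\}$ is confluent too.
Indeed, if $[s]Zt$, $s_1\in[s]$ and $s_1\leq s_2$, then $s_1\preceq t$, so $s_2\preceq t'$ for some $t'\geq t$.
The other direction is dual.
Put
$$Q_i=Z\circ R_i\circ q,\qquad R_i'=\bigcup_{w\in L_i}Q_w.$$
Each $R'_i$ is confluent and contains the image of $R_i$.
If $(i,j_1\ldots j_k)\in P$ then $L_{j_1}\cdots L_{j_k}\subseteq L_i$.
So we have a $G$-model.

Let $X$ be $V(B)$ or its complement, with $B\in\Sigma_A$.
We claim:
\begin{equation}
\mbox{if $[s]R_i'[t]$ and $t\in X$, then $s$ has an $R_i$-successor in $X$.}\tag{$*$}
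\end{equation}
By the choice of $\eta$, it suffices to show that $[s]Q_w[t]$ implies $s\in\mathtt{pre}_{\eta(w)}(X)$.
For $w=\varepsilon$ we have $s\in X$.
For $w=jv$, there are $s',u$ with $s\preceq s'$, $s'R_ju$ and $[u]Q_v[t]$.
By induction $u\in\mathtt{pre}_{\eta(v)}(X)$.
Hence $s'$, and therefore $s$, is in $\mathtt{pre}_{\eta(w)}(X)$.

We now show by induction that $[s]\models B$ iff $s\models B$, for $B\in\Sigma_A$.
Witnesses in the original model are carried to witnesses by $q$, so only the universal requirements need checking.
For $\to$ and $\dimp$ they follow from the first paragraph, and for $\square$ and $\lozenge$ from $(*)$.
Suppose $s\models\blacksquare_iC$, $[s]\leq'[t]$ and $[u]R'_i[t]$.
Then $t\models\blacksquare_iC$.
By $(*)$, some $R_i$-successor of $u$ satisfies $\blacksquare_iC$, so $u\models C$.
The case $s\not\models\blacklozenge_iC$ is dual.
\end{proof}

\begin{proposition}[Finite Frame Property and Decidability]\label{p1}
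For every regular signature $G$ there is a constant $c$ such that, for all formulas $A$, the following are equivalent:
\begin{enumerate}
\item $A\in\Lg_G$,
\item no $G$-model refutes $A$,
\item no $G$-model with at most $\wow(c\|A\|)$ worlds refutes $A$.
\end{enumerate}
Hence membership in $\Lg_G$ is decidable and belongs to $\Ff$.
This applies in particular to $\BT$.
\end{proposition}
\begin{proof}
By soundness and Lemma~\ref{canon}, only $(3)\Rightarrow(2)$ needs proof.
Suppose $A$ is refutable, take the model of Lemma~\ref{unravel}, and let $k=2\|A\|$.
If $\lambda_k(s)=\lambda_k(t)$, then Lemma~\ref{copy} gives a monotone map, defined on the tree containing $s$, that preserves $\lambda_0$ and sends $s$ to $t$.
Its graph is confluent, so $s\preceq t$.
Thus Lemma~\ref{filter} applies to the kernel of $\lambda_k$.
Since $2^p\leq\wow(p)$ and $\tow(p+1)\leq\tow(\tow(p))$, Lemma~\ref{count} gives the bound with $c=5+2|H|$.
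Finally, (3) can be decided by exhaustive search in time elementary in this bound.
\end{proof}

\section{Skeletons}\label{ske}
Each change of direction costs one application of $\tow$ in the above proof, because the trees may contain very long chains.
For a single transitive relation and without converse, we now bound the depth of the trees by a double exponential.
Our use of maximal worlds goes back to Fine~\cite{Fine}; see~\cite{FD} for another intuitionistic adaptation.

Let $G$ be the transitive, the serial transitive or the reflexive transitive signature.
Let $A\notin\Lg_G$ be converse-free, and let $n=\|A\|$.
Fix a finite $G$-model refuting $A$.
We may assume that
\begin{equation}
R=(R\circ{\leq})\cap(R\circ{\geq}).\label{convex}
\end{equation}
Indeed, the right-hand side contains $R$, is transitive and confluent, satisfies~(\ref{convex}), and gives the same meaning to $\square$ and $\lozenge$.

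Let ${\sqsubseteq_+}={\leq}\cup(R\circ{\leq})$ and ${\sqsubseteq_-}={\geq}\cup(R\circ{\geq})$.
By confluence and transitivity, these are preorders containing $R$.
A {\em type}\/ is a subset of $\Sigma_A$, and $\tp(s)=\{B\in\Sigma_A:s\models B\}$.
Put $a\bowtie b$ if
\begin{itemize}
\item $B,\square B\in b$ whenever $\square B\in a$, and
\item $B,\lozenge B\notin b$ whenever $\lozenge B\in\Sigma_A\setminus a$.
\end{itemize}
This relation is transitive, and $sRt$ implies $\tp(s)\bowtie\tp(t)$.

In this section, trees are finite, rooted and oriented.
A non-root node has {\em sign}\/ $+$ or $-$ according as it is above or below its parent.
A {\em streak}\/ is a sequence of nodes of the same sign, each a child of the previous one.
The {\em level}\/ of a node is the number of maximal streaks on the path from the root to it.
Comparable nodes have levels differing by at most $1$, since each is joined to their last common ancestor by at most one streak.

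A {\em pattern}\/ is, up to isomorphism, a tree labelled by types, with a sign also at the root, at most $n$ children per node and at most $n^2$ nodes per branch.
It may be {\em marked}\/ by a pair $(d,b)$ consisting of a node and a type.
There are $2^{2^{n^{O(1)}}}$ patterns.
A {\em realization}\/ of a pattern $\pi$ is a monotone map $g:\pi\to W$ such that $a\bowtie\tp(g(x))$ for every node $x$ with label $a$, and $\tp(g(d))=b$ if $\pi$ is marked by $(d,b)$.
Let $W_\pi$ be the set of images of the root under realizations.

\begin{lemma}\label{between}
If $\pi$ is unmarked, then $W_\pi$ is closed under $R$-successors and contains every world lying between two of its members.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{transport} and the transitivity of $\bowtie$.
Let $t_0\leq t\leq t_1$, with realizations sending the root to $t_0$ and to $t_1$.
Send the root to $t$, which respects $\bowtie$ because $\tp(t_0)\subseteq\tp(t)\subseteq\tp(t_1)$.
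Use the first realization on the subtrees of its negative children, and the second on those of its positive children.
\end{proof}

Let $\pi$ have sign $\epsilon$ at its root.
If $\pi$ is unmarked, let $F_\pi$ be the upward closure of $W_\pi$ under $\sqsubseteq_\epsilon$.
If $\pi$ is marked, let $F_\pi$ be the upward closure under $\sqsubseteq_\epsilon$ of the set of $\sqsubseteq_\epsilon$-maximal members of $W_\pi$.
In both cases $F_\pi$ is closed under $R$-successors.

A {\em skeleton}\/ is a tree $S$ with a monotone map $f:S\to W$ and a colouring of its non-root nodes.
The colour of a node is either {\em neutral}\/ or a pattern of the same sign.
We require:
\begin{itemize}
\item[(S1)] all levels are at most $n$,
\item[(S2)] if $x$ is coloured by a pattern $\pi$, then $f(x)\in F_\pi$,
\item[(S3)] no colour occurs more than $n+1$ times on a streak.
\end{itemize}
Fix a {\em completion}\/ $\overline S$ of each skeleton as follows.
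Consider once each node $x$ of level less than $n$, including those being added.
For each $B\to C\in\Sigma_A$ false at $f(x)$, and each $B\dimp C\in\Sigma_A$ true at $f(x)$, add a child mapped to a witness, unless $f(x)$ is itself a witness.
The child is positive in the first case and negative in the second.
Its type differs from that of $x$, so a streak contains at most $n$ added nodes.
Hence the process stops, and the subtree at an added node $c$, labelled by types, is an unmarked pattern $\pi_c$.
By (S1) and (S3), all completions have depth at most some $\delta=2^{2^{n^{O(1)}}}$.

A {\em step}\/ from $(S,f)$ to $(S',f')$ is a monotone map $h:\overline S\to\overline{S'}$ that does not raise levels and satisfies $\tp(f(x))\bowtie\tp(f'(h(x)))$ for all $x$.

\begin{lemma}\label{step}
Let $(S,f)$ be a skeleton, $d\in\overline S$ and $f(d)Rt$.
There is a step $h$ to a skeleton $(S',f')$ with $\tp(f'(h(d)))=\tp(t)$.
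\end{lemma}
\begin{proof}
We obtain $S'$ from $\overline S$ by contracting edges, and $h$ is the contraction map.
It is monotone.
It only deletes signs from the path leading to a node, so it does not raise levels, and (S1) follows.

{\bf Stage 1: the nodes of $S$ and the path to $d$.}
We shall have $f(y)Rf'(h(y))$ for all $y\in S$.
Hence (S2) persists for the surviving nodes of $S$, which keep their colours.
If $d\in S$, Lemma~\ref{transport} gives $f'$ on $S$ with $f'(d)=t$, and this stage is over.

Otherwise, let $c$ be the first added node on the path to $d$, and let $x\in S$ be its parent.
By symmetry, suppose $c$ is positive.
Let $\pi$ be $\pi_c$ marked by $(d,\tp(t))$.
Lemma~\ref{transport} gives $u\in W_\pi$ with $f(c)Ru$.
Choose a $\sqsubseteq_+$-maximal member $u^*$ of $W_\pi$ with $u\sqsubseteq_+u^*$, and a realization $g$ of $\pi$ with $g(c)=u^*$.
As $f(x)\leq f(c)$, downward confluence and transitivity give $v\leq u^*$ with $f(x)Rv$.
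Define $f'$ on $S$ by Lemma~\ref{transport}, with $f'(x)=v$.
On the path from $c$ to $d$, let $f'=g$.
Colour the first maximal streak of this path by $\pi$ and make its other nodes neutral.
Then (S2) holds, and (S3) can fail only for the colour $\pi$ on a streak through $x$ and $c$.

Suppose that such a streak contains a node of $S$ coloured $\pi$, and let $z$ be the one nearest to the root.
By (S2), $u_0\sqsubseteq_+f'(z)$ for some maximal member $u_0$ of $W_\pi$.
As $f'(z)\leq u^*\in W_\pi$, maximality gives $u^*\sqsubseteq_+u_0$.
Let $y$ be any node after $z$ on the path from $z$ to $x$.
Then $f'(z)\leq f'(y)\leq u^*\sqsubseteq_+f'(z)$.
Since $f(y)Rf'(y)$, equation~(\ref{convex}) yields
$$f(y)\,R\,f'(z).$$
Merge all these nodes $y$ into $z$.
On the subtrees of $S$ branching off at $y$, choose $f'$ again by Lemma~\ref{transport}, starting from the displayed relation.
The path from $c$ to $d$ keeps its values, because $f'(z)\leq u^*$.
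Since $z$ and the merged nodes are all positive, streaks only lose nodes.
A streak through $c$ now contains the colour $\pi$ at most $n+1$ times, so (S3) holds.

{\bf Stage 2: the remaining added nodes.}
We treat parents before children and maintain the following invariant.
If $c$ is untreated and its parent $x$ is treated, then some $u\in W_{\pi_c}$ lies above or below $f'(h(x))$, according to the sign of $c$.
Initially this follows from Lemma~\ref{transport} if $x\in S$, and from the realization $g$ otherwise.

Take such $c,x,u$, and by symmetry suppose $c$ is positive.
If $f'(h(x))\in F_{\pi_c}$, then by Lemma~\ref{between} this world lies above a member of $W_{\pi_c}$.
It also lies below $u$, so it belongs to $W_{\pi_c}$.
In this case put $h(c)=h(x)$.
Otherwise keep $c$ as a child of $h(x)$, with value $u$ and colour $\pi_c$.
No earlier node on its streak has this colour, since (S2) would then give $f'(h(x))\in F_{\pi_c}$.
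So (S2) and (S3) are preserved.
In both cases $f'(h(c))\in W_{\pi_c}$, which gives the invariant for the children of $c$.
\end{proof}

\begin{lemma}\label{small}
$A$ is refuted in a $G$-model with at most $\tow\bigl(2^{2^{n^{O(1)}}}\bigr)$ worlds.
\end{lemma}
\begin{proof}
Take the disjoint union of the completions of all skeletons, and let a node $x$ satisfy the atoms true at $f(x)$.
Relate $x$ to $y$ if some step sends $x$ to $y$.
Steps are monotone and compose, so this relation is confluent and transitive.
If $R$ is reflexive then identity maps are steps.
If $R$ is serial then so is the new relation, by Lemma~\ref{step}.

For $B\in\Sigma_A$ and $x$ of level at most $n-d(B)$, we have $x\models B$ iff $f(x)\models B$, by induction on $B$.
For $\to$ and $\dimp$, use the witnesses in the completion, the monotonicity of $f$ and the bound on the levels of comparable nodes.
For $\square$ and $\lozenge$, use Lemma~\ref{step} and the definition of a step.
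So $A$ fails at the root of a suitable one-node skeleton.

Let $\mu_0$ be the labelling $\lambda_0$ of Section~\ref{ffp} for this new model.
Let $\mu_{k+1}(x)$ consist of $\mu_0(x)$ and the two sets of values of $\mu_k$ on the upper and on the lower neighbours of $x$.
Suppose $\mu_{2\delta}(x)=\mu_{2\delta}(y)$.
Working outwards from $x$, we can map its tree monotonically into the model, sending $x$ to $y$ and preserving $\mu_{2\delta-k}$ at distance $k$.
Hence $x\preceq y$.
If $\mu_k$ has $p_k$ values then $p_{k+1}\leq p_0\cdot4^{p_k}$, so $p_{2\delta}\leq\tow(O(\delta+n))$.
Apply Lemma~\ref{filter}.
\end{proof}

\section{Cells and joints}\label{cells}
Both lower bounds use the following encoding.
A {\em condition}\/ is built from formulas by the classical Boolean operations and the operators $\up$ (``at some world above'') and $\dn$ (``at some world below'').
The {\em ball of radius $k$}\/ around $s$ is $(({\leq}\circ{\geq})^k\circ{\leq})(s)$.

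\begin{lemma}\label{cond}
For every condition $\psi$, the condition ``not $\up\psi$'' is equivalent to a formula.
For every $k$, some formula $E_k(\psi)$ holds at $s$ iff $\psi$ holds throughout the ball of radius $k$ around $s$.
These translations introduce no modality, and take elementary time when the nesting of $\up$ and $\dn$ is bounded.
\end{lemma}
\begin{proof}
The condition $\up(B\mbox{ and not }C)$ says that $B\to C$ fails, and $\dn(B\mbox{ and not }C)$ says that $B\dimp C$ holds.
Using disjunctive normal forms, every condition is therefore a Boolean combination of formulas, and ``not $\up\psi$'' is a conjunction of implications.
This also gives $E_0(\psi)$.
Put $E_{k+1}(\psi)=\neg(\top\dimp E_k(\psi))$.
\end{proof}

Fix an atom $j$ and a finite set $\Lambda$ of other atoms, called {\em labels}.
A world is a {\em joint}\/ if it satisfies $j$, and a {\em cell}\/ otherwise.
Two cells are {\em linked}\/ if they have a common upper bound.
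Conditions can quantify over linked cells by means of $\up\dn$.
The {\em basic conditions}\/ say that every cell has exactly one label, that every joint satisfies $\square_1j$, and that no cell satisfies $\lozenge_1j$.
For $X\subseteq\Lambda$, the formulas $\square_1\bigvee X$ and $\lozenge_1\bigvee X$ then constrain the labels of the successors of a cell.

In the models that we construct, cells are minimal and joints satisfy all labels.
So any labelling of the cells gives an upward closed valuation.

\section{Tower-completeness}\label{tower}
Consider sentences $\Phi=Q_1x_1\ldots Q_mx_m\,\theta$ in which each variable has a sort $k\in\N$ and ranges over the numbers less than $\tow(k)$.
The matrix $\theta$ is a Boolean combination of atoms ``bit number $x$ of $y$ is $1$'', with $x$ of sort $k$ and $y$ of sort $k+1$.
Reading numbers as sets, this is the theory of finite types of~\cite{Statman}.
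Deciding the truth of such sentences is $\Tower$-hard, by the Turing machine simulations in~\cite{Mairson,Vorobyov}.

We represent a number by a tree whose children represent its bit positions, in the tradition of Stockmeyer~\cite{Stockmeyer}; see~\cite{GJL} for products of modal logics.
Here a transitive relation may skip stages in the construction of such a tree, and our conditions must prevent this.

Let $n$ exceed all sorts in $\Phi$.
The {\em registers}\/ are $x_1,\ldots,x_m$ and one auxiliary register $\rho_k$ of each sort $k<n$.
A label consists of:
\begin{itemize}
\item a sort in $\{0,\ldots,n\}$ and a phase, which is {\em blank}, {\em ready}, {\em writing}\/ or {\em done}, and is done for sort $0$;
\item an optional {\em bit}, and a flag {\em last};
\item a {\em global part}: a set $Z$ of registers, a flag {\em win}, and a value $\beta(x,y)\in\{0,1\}$ for all registers $x,y$ of consecutive sorts;
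\item for a done cell of sort $k$: an {\em $r$-mark}\/ in $\{<,=,>\}$ for each $r\in Z$ of sort $k$, which is $=$ if $k=0$, and an {\em $r$-digit}\/ in $\{0,1\}$ and a flag {\em $r$-pivot}\/ for each $r\in Z$ of sort $k+1$.
\end{itemize}
A {\em child}\/ of a cell of sort $k+1$ is a linked cell of sort $k$.
Below, $p$ is a cell of sort $k+1$, and $c,c'$ range over its children.
Let $\psi$ consist of the basic conditions and the following ones.
\begin{itemize}
\item[(T0)] All successors of a cell keep its sort, and its bit, marks and digits if it has any. Successors of done cells are done.
\item[(T1)] $p$ and $c$ have the same global part. If $p$ is blank, it has a child that is blank or of sort $0$. If $p$ is not blank, $c$ is done. If $p$ is blank or ready, $c$ has no bit. If $c$ is last, $p$ is writing.
\item[(T2)] If $c$ is last with $\rho_k$-mark $=$, and $c'$ has $\rho_k$-mark $>$, then $c'$ has no bit.
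\item[(T3)] If a cell has $x$-mark $=$ and has a $y$-digit, this digit is $\beta(x,y)$.
\item[(T4)] If $p$ has $r$-mark $=$, the bit of $c$ equals its $r$-digit. If $p$ has $r$-mark $<$ (resp.\ $>$), it has an $r$-pivot child. If moreover such a child has $\rho_k$-mark $=$, then the bit of $c'$ equals its $r$-digit when $c'$ has $\rho_k$-mark $>$, and is smaller (resp.\ greater) than its $r$-digit when $c'$ has $\rho_k$-mark $=$.
\item[(T5)] A blank cell has a ready successor. If $p$ is ready or writing and $c$ has no bit, then for each $b\in\{0,1\}$, $c$ has a successor that is last with bit $b$. These successors keep the global part.
\item[(T6)] For each register $r\notin Z$, a done cell of the sort of $r$ has a successor with register set $Z\cup\{r\}$ and $r$-mark $=$, which keeps its last and pivot flags. If win holds, $Z=\{x_1,\ldots,x_{i-1}\}$, $r=x_i$ and $Q_i=\forall$, it has such a successor with win.
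\item[(T7)] If win holds, $Z=\{x_1,\ldots,x_{i-1}\}$ and $Q_i=\exists$, a cell has a successor with win and register set $Z\cup\{x_i\}$. If win holds and $Z=\{x_1,\ldots,x_m\}$, then $\beta$ satisfies $\theta$.
\end{itemize}
Let $B_0$ be the disjunction of the blank labels of sort $n$ with win and $Z=\emptyset$.
The converse-free formula
$$A_\Phi=\bigl(E_n(\psi)\wedge\square E_n(\psi)\wedge B_0\bigr)\to j$$
is computable from $\Phi$ in elementary time.

\begin{lemma}\label{true}
If $\Phi$ is true, then a reflexive transitive model refutes $A_\Phi$.
\end{lemma}
\begin{proof}
A {\em state}\/ consists of an assignment of values to a set $Z$ of registers, and a finite tree of cells with root of sort $n$ that satisfies (T1) and the following.
Every done cell of sort $k$ has a value less than $\tow(k)$.
All these values occur among the children of each non-blank cell of sort $k+1$.
If that cell is done with value $v$, its children of value $u$ carry bit number $u$ of $v$.
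If it is writing, there is $u$ such that exactly the children of value at most $u$ have bits, these bits depend only on their values, and exactly the children of value $u$ are last.

The rest of each label is determined.
An $r$-mark compares the value of the cell with that of $r$.
The $r$-digit of a cell of value $u$ is bit number $u$ of $r$.
The $r$-pivots are the children of done cells $p$ whose value is the highest position at which $p$ and $r$ differ.
We let $\beta(x,y)$ be bit number $x$ of $y$ if both are assigned, and $0$ otherwise.
Win holds iff $Z=\{x_1,\ldots,x_i\}$ for some $i$ and the assignment satisfies $Q_{i+1}x_{i+1}\ldots Q_mx_m\,\theta$.

Put a joint above each pair of a parent and a child, and take the disjoint union of all states.
Say that a state extends another if it contains its tree, keeps its bits, keeps its done cells done with the same values, and extends its assignment.
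Relate each point to its copies in all extensions.
This relation is reflexive, transitive and confluent, and the basic conditions and (T0)--(T4) hold.
For (T6) and (T7), extend the assignment.

For (T5), note by induction on the sort that any cell can be made done by adding cells and bits to its subtree.
To make a blank cell ready, do this for its children and add children with the missing values.
Give its parent, if any, a new branch of blank cells ending in a cell of sort $0$.
To make $c$ last, give the bit $b$ to all children of $p$ that have no bit and whose value is at most that of $c$.

Thus $\psi$ holds everywhere.
Since $\Phi$ is true, $A_\Phi$ fails at a blank root with empty assignment.
\end{proof}

\begin{lemma}\label{false}
If a transitive model refutes $A_\Phi$, then $\Phi$ is true.
\end{lemma}
\begin{proof}
Let $s$ be a cell satisfying the antecedent of $A_\Phi$.
A {\em position}\/ is a finite tree whose nodes are mapped to cells, children going to children, and whose root goes to $s$ or to a successor of $s$.
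Its cells, and joints witnessing its links, lie in the ball of radius $n$ around the root.
So they satisfy $\psi$, and all nodes have the same global part.

We may enlarge a position by adding a child.
We may also move one node to any successor, the others following by Lemma~\ref{transport}.
By transitivity, the result is a position.

A node of sort $0$ {\em spells}\/ and {\em codes}\/ $0$.
A node of sort $k+1$ {\em spells}\/ $v<\tow(k+1)$ if, for each $u<\tow(k)$, it has a child in the position that codes $u$ and carries bit number $u$ of $v$.
It {\em codes}\/ $v$ if it is also done.
By (T0), both properties survive enlargements and moves.

{\bf Claim 1.}
{\em Let $r\in Z$ have sort $k$, and let $\rho_0,\ldots,\rho_{k-1}\notin Z$.
There is $v<\tow(k)$ such that the $r$-mark of each node of sort $k$ coding $u$ compares $u$ with $v$, and the $r$-digit of each node of sort $k-1$ coding $u$ is bit number $u$ of $v$.}

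This is clear for $k=0$.
Let $k>0$.
To {\em select}\/ a done node $c$ of sort $k-1$ is to move it by (T6) for $\rho_{k-1}$.
By induction, the $\rho_{k-1}$-marks in the resulting position compare coded values with some number $w$.
If $c$ codes $u$ then $w=u$, so by (T3) all nodes of sort $k-1$ coding $u$ have the same $r$-digit.
By (T0), this already holds in the original position.
Let $v$ have these digits as its bits, choosing the remaining bits arbitrarily.

Let $p$ of sort $k$ code $u$.
If its $r$-mark is $=$, then $u=v$ by (T4).
Otherwise add an $r$-pivot child and select it, obtaining a number $w$ as above.
By (T4), $u$ and $v$ agree above position $w$, and differ at $w$ in the direction shown by the mark.
This proves the claim.

{\bf Claim 2.}
{\em Let $Z=\emptyset$, let $p$ be a blank node of sort $k+1$, and let $v<\tow(k)$.
We can reach a position, with the same global part, in which $p$ is blank and has a child spelling $v$.}

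For $k=0$ use (T1).
For $k>0$ add a blank child $c$.
By induction, we can give $c$ a child $c_u$ spelling $u$ for each $u<\tow(k-1)$, with $c$ blank at the end.
Make $c$ ready by (T5).
Now each $c_u$ codes $u$ and has no bit.

For $u=0,1,\ldots$ in turn, use (T5) to make $c_u$ last with bit number $u$ of $v$.
After this move $c$ is writing.
Moreover, no $c_{u'}$ with $u'>u$ has a bit.
Indeed, selecting $c_u$ would give $c_{u'}$ the $\rho_{k-1}$-mark $>$ by Claim~1 and preserve its bit by (T0), contradicting (T2).
So the next move is available.
At the end $c$ spells $v$ and is writing, so $p$ is blank by (T1).
This proves the claim.

Apply Claim~2 to the root for all $v<\tow(n-1)$, and then make the root ready.
Now every value of every sort less than $n$ is coded, win holds, and $Z=\emptyset$.
In all later positions with $Z=\{x_1,\ldots,x_i\}$, Claim~1 gives unique values to $x_1,\ldots,x_i$, and by (T0) further moves preserve them.

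If win holds in such a position, these values satisfy $Q_{i+1}x_{i+1}\ldots Q_mx_m\,\theta$.
This follows by downward induction on $i$.
For $i=m$, use (T3), (T7) and Claim~1.
For an existential quantifier, use (T7).
For a universal quantifier, apply (T6) to a node coding an arbitrary value.
The case $i=0$ says that $\Phi$ is true.
\end{proof}

\begin{proposition}\label{p2}
The membership problems in $\BK$, $\BD$ and $\BS$ are $\Tower$-complete.
\end{proposition}
\begin{proof}
The upper bound follows from Lemma~\ref{small} by exhaustive search.
By Lemmas~\ref{true} and~\ref{false}, $A_\Phi$ belongs to any one of these logics iff $\Phi$ is false, and $\Tower$ is closed under complement.
\end{proof}

\section{Machines}\label{mac}
Let $G_2$ be the signature with $I=\{1,2\}$, $P=\{(2,1),(2,22)\}$ and $J=\emptyset$.
Thus $R_1\subseteq R_2$ and $R_2$ is transitive.
It is regular, as $L_1=\{1\}$ and $L_2$ consists of all nonempty words.
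We shall use $R_1$ for the steps of a computation.

A {\em configuration}\/ is a finite oriented tree of labelled cells and joints, obtained from one cell, the {\em origin}, by repeatedly attaching nodes.
To {\em attach a node}\/ to a point $x$ is to add joints $u,u',u''$ and cells $c,c',c''$ with edges
$$x<u,\quad u<u',\quad u<u'',\quad c<u,\quad c'<u',\quad c''<u''.$$
We identify the node with $u$, and call $c,c',c''$ its {\em main}, {\em left}\/ and {\em right}\/ cells.
{\em Positive}\/ conditions are built from ``is a joint'' and ``is a cell with label in $X$'' by conjunction, $\up$ and $\dn$.
They are preserved by monotone maps that preserve joints, cells and labels.

A {\em machine}\/ has finitely many states, an initial state $q_0$ and an initial label $a_0$.
Each state has a set of possible next states and one of the following instructions, where $\varphi$ is positive.
\begin{itemize}
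\item {\em Relabel by $\rho\subseteq\Lambda^2$:} every cell replaces its label $a$ by some member of $\rho(a)$.
\item {\em Forbid $\varphi$:} the run is blocked if some point satisfies $\varphi$.
\item {\em Grow at $\varphi$:} a node with three prescribed labels is attached to every point satisfying $\varphi$.
\end{itemize}
A run starts in $q_0$ with the origin alone, labelled $a_0$.
The machine has {\em radius $k$}\/ if every reachable configuration lies in the ball of radius $k$ around its origin.

\begin{lemma}\label{machine}
From $k$ and a machine of radius $k$ one can compute a converse-free formula that is refuted in some $G_2$-model iff the machine has an infinite run.
For conditions of bounded nesting, this takes elementary time.
\end{lemma}
\begin{proof}
Use the states as further atoms.
Let $\psi$ consist of the basic conditions, the condition that exactly one state holds, and the following requirements wherever a state $q$ holds.
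\begin{enumerate}
\item Some $R_1$-successor satisfies a next state of $q$.
\item A cell with label $a$ satisfies $\square_1\bigvee\rho(a)$, where $\rho$ is the identity unless $q$ relabels.
\item If $q$ forbids $\varphi$, then $\varphi$ fails.
\item If $q$ grows at $\varphi$ and $\varphi$ holds, then all $R_1$-successors satisfy
$$\up\bigl(j\mbox{ and }\dn a\mbox{ and }\up\dn a'\mbox{ and }\up\dn a''\bigr),$$
where $a,a',a''$ stand for being a cell with the respective prescribed label.
\end{enumerate}
By Lemma~\ref{cond}, the negation of the displayed condition is a formula $B$, so the conclusion of (4) says that $\lozenge_1B$ fails.
Take the formula $\bigl(E_k(\psi)\wedge\square_2E_k(\psi)\wedge q_0\wedge a_0\bigr)\to j$.

Given an infinite run, take the disjoint union of its configurations, each satisfying its own state.
Let $R_1$ send every point to its copy in the next configuration, and let $R_2$ be the transitive closure of $R_1$.
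This is a $G_2$-model in which $\psi$ holds everywhere, and the formula fails at the first origin.

Conversely, let $s_0$ be a cell satisfying the antecedent.
We construct a run with states $q_t$, together with monotone maps $f_t$ from its configurations to the model.
These maps preserve joints, cells and labels, and send the origin to worlds $s_t\models q_t$ with $s_tR_1s_{t+1}$.
Since $s_0R_2s_t$ for $t>0$, the image of $f_t$ satisfies $\psi$.
It is connected, so by heredity and uniqueness of the state it satisfies $q_t$ throughout.

Choose $s_{t+1}$ by (1), and transport $f_t$ along $R_1$ by Lemma~\ref{transport}.
By (2), the new labels are permitted by the instruction.
By (3) and preservation of positive conditions, the run is not blocked.
If the instruction grows, then (4) extends the map to the new nodes.
So the run is infinite.
\end{proof}

We regard labels as records of variables with finite ranges, and use the following derived operations on sets of cells defined by their labels.
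\begin{itemize}
\item {\em Assignment.} Each cell updates its variables from their current values.
\item {\em Copying.} Suppose that each cell of $Y$ is linked with some cells of $X$, all of which agree on a variable. Then each cell of $Y$ can learn this value: guess it by relabelling, and forbid a linked pair that disagrees.
\item {\em Reading.} If $X$ is nonempty and its cells agree on a variable, the machine can branch on its value: guess the next state, and forbid a cell of $X$ that disagrees.
\end{itemize}
Wrong guesses are blocked before any further growth, so we can treat these operations as deterministic.

\section{Counters}\label{cou}
Fix $n$.
Each label records a sort in $\{0,\ldots,n+1\}$, and whether the cell is main, left or right.
The origin has sort $n+1$.
A node attached to a cell of sort $k+1$, or to a node of sort $k$, has sort $k$, as do its three cells.
We attach at most one node to each cell.
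So a cell of sort $k+1$ {\em owns}\/ at most one tree of nodes of sort $k$.
The {\em layer}\/ of a node, and of its cells, is its depth in that tree.

A cell of sort $k$ is linked with exactly one cell of sort $k+1$, its owner.
Hence our machines have radius $n+1$.
Two main cells of sort $k$ are linked iff their nodes lie on one branch.

We can attach a child to each of a chosen set of nodes of one sort and layer.
For this, flag their main cells, and flag the left and right cells of all nodes of that sort and layer.
Grow at the joints that are above a flagged main cell, have a common upper bound with a flagged left cell, and have one with a flagged right cell.
The first two requirements leave only $u$ and $u'$, for a chosen node $u$, and the third excludes $u'$.

Let $N_0=3$ and $N_{k+1}=\tow(N_k-1)$.
By induction, $N_k\geq\wow(k)+2$.
Newly created cells are flagged {\em fresh}.

\begin{lemma}\label{counter}
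For each $k\leq n$, a cell of sort $k$ can {\em hold}\/ a number modulo $N_k$, with a variable $\mathtt{null}$ true iff this number is $0$, in such a way that there are the following routines with $2^{O(k)}$ states.
\begin{itemize}
\item $\mathtt{Init}_k$: if some cells of sort $k$ are fresh and all others hold numbers, it makes the fresh cells hold $0$ and cease to be fresh.
\item $\mathtt{Add}_k$: if there are cells of sort $k$ and all hold numbers, it adds to each number the variable $\mathtt{arg}\in\{-1,0,1\}$ of its cell.
\end{itemize}
They change no other number of sort $k$ and no other variable of sort at least $k$.
\end{lemma}
\begin{proof}
For $k=0$, store the number in the label.
Assume the lemma for $k$ and write $N=N_k$.
All nodes below have sort $k$, and the variables of a node are those of its main cell.

{\bf Representation.}
A {\em block of height $0$}\/ is a node without children, and has value $0$.
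A {\em block of height $h+1$}\/ with value $v<\tow(h+1)$ is a node with exactly $M=\tow(h)$ children $u_0,\ldots,u_{M-1}$.
Here $u_i$ is a block of height $h$ with value $-i$ modulo $M$, $\mathtt{bit}(u_i)$ is bit number $i$ of $v$, and only $u_0$ is flagged {\em first}.
In every block, the variable $\mathtt{zero}$ of the root is true iff the value is $0$.

A cell of sort $k+1$ {\em holds}\/ $v$ if it owns a block of height $N-1$ with value $v$, the cells in each layer $l$ hold $-l$ modulo $N$, exactly those in layer $0$ are flagged {\em top}, and its own variable $\mathtt{null}$ is correct.

{\bf Addressing the layers.}
During our routines there is a {\em current layer}\/ $e<N$ such that all cells of sort $k$ in layer $l$ hold $e-l$.
We have $e=0$ at the start and at the end, and $\mathtt{Add}_k$ changes $e$ by $\pm1$.
The cells of layer $e$ are those satisfying $\mathtt{null}$.
We test $e=N-1$ by adding $1$, reading $\mathtt{null}$ on the top cells, and subtracting $1$.
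If $e<N-1$ we can flag both layers $e$ and $e+1$, and thus copy data between nodes of layer $e$ and their children.

We define two recursive procedures.
A call acts simultaneously on a nonempty set of {\em active}\/ nodes of the current layer, and makes calls only on the next layer.
So each layer has at most one pending call.
Its return address is stored in its active nodes and read on return.
Thus finitely many states suffice.

{\bf Tick.}
The active nodes are blocks of height $N-1-e$, and each adds its variable $\mathtt{carry}\in\{-1,0,1\}$ to its value.
If $e=N-1$, return.
Otherwise set $\mathtt{zero}$ to true at the active nodes and repeat the following round.
\begin{enumerate}
\item For each active $u$, let $w$ be its unique child satisfying $\mathtt{zero}$, and let $a=\mathtt{bit}(w)+\mathtt{carry}(u)$. Put $\mathtt{bit}(w):=a\bmod2$ and $\mathtt{carry}(u):=\lfloor a/2\rfloor$. If the new bit is $1$, set $\mathtt{zero}(u)$ to false.
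\item Call Tick, with carry $1$, on all children of active nodes.
\item Return if the first children of the active nodes satisfy $\mathtt{zero}$.
\end{enumerate}
By induction on the height, round $i=0,1,\ldots$ treats the child $u_i$.
There are exactly $M$ rounds, after which all children have their original values.
So Tick is correct.

{\bf Build.}
The active nodes have no children and become blocks of height $N-1-e$ with value $0$.
Set $\mathtt{zero}$ to true at the active nodes, and return if $e=N-1$.
Otherwise repeat the following round.
\begin{enumerate}
\item Set the flags needed for growth at the active nodes and move to layer $e+1$. Attach a child with bit $0$ to each active node, flagged first only in the first round. Run $\mathtt{Init}_k$, call Build on the new children, and move back to layer $e$.
\item Call Tick, with carry $1$, on all children of active nodes.
\item Return if the first children of the active nodes satisfy $\mathtt{zero}$.
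\end{enumerate}
The new cells receive the number $0$ while their layer is current, as required.
By induction on the height, after round $i$ the child created in round $i'$ has value $i+1-i'$ modulo $M$.
So there are exactly $M$ rounds, and the result is the required block.

{\bf The routines.}
$\mathtt{Init}_{k+1}$ attaches a top node to each fresh cell of sort $k+1$, runs $\mathtt{Init}_k$, and calls Build on these nodes.
It then sets $\mathtt{null}$ and clears the flag fresh on their owners.
$\mathtt{Add}_{k+1}$ copies $\mathtt{arg}$ from each owner to the carry of its top node, calls Tick on all top nodes, and copies $\mathtt{zero}$ back to $\mathtt{null}$.
Each routine consists of a bounded number of instructions and of copies of the routines for $k$, which gives the bound on states.
\end{proof}

\begin{proposition}\label{p3}
The membership problem in $\Lg_{G_2}$ is $\Ff$-complete, and so is its restriction to converse-free formulas.
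\end{proposition}
\begin{proof}
The upper bound is Proposition~\ref{p1}.
Consider a problem decidable in time $\wow(f(|w|))$ on input $w$, with $f$ a fixed iterate of $\tow$.
Minsky's simulation~\cite{Minsky} computes from $w$ a deterministic two-counter program that starts with zero counters and halts with the correct answer.
Its counters are bounded by an elementary function of the time bound.
So they stay below $N_n$ for $n=f(|w|)+c$, where $c$ is a suitable constant.

Our machine attaches one node to the origin and runs $\mathtt{Init}_n$.
It then simulates the program on two of the three new cells, using $\mathtt{Add}_n$ and reading $\mathtt{null}$.
It loops forever if the program rejects, and blocks if the program accepts.
By Lemmas~\ref{machine} and~\ref{counter}, the associated formula belongs to $\Lg_{G_2}$ iff $w$ is accepted.
It is computed in time elementary in $n+|w|$, hence bounded by a fixed iterate of $\tow$.
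\end{proof}

In the model built from a run, $R_1$ is a monotone function and $R_2$ is its transitive closure.
So the same reduction shows that bi-intuitionistic linear temporal logic over expanding models, proved decidable in~\cite{FMZ24}, is $\Ff$-hard: read $\square_1$ and $\lozenge_1$ as ``next'', and $\square_2$ as ``next, henceforth''.

\begin{thebibliography}{99}
\bibitem{BGGO} P.~Balbiani, H.~Gao, \c{C}.~Gencer, N.~Olivetti. Local intuitionistic modal logics and their calculi. arXiv:2403.06772, 2024.
\bibitem{BGT} P.~Balbiani, \c{C}.~Gencer, T.~Tinchev. Intuitionistic modal logic LIK4 is decidable. arXiv:2512.04687, 2025.
\bibitem{BDF} J.~Boudou, M.~Di\'eguez, D.~Fern\'andez-Duque. A decidable intuitionistic temporal logic. {\em CSL 2017}, LIPIcs 82, article 14.
\bibitem{BD} M.~Bo\v{z}i\'c, K.~Do\v{s}en. Models for normal intuitionistic modal logics. {\em Studia Logica} 43, 1984.
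\bibitem{Dunn} J.~M.~Dunn. Positive modal logic. {\em Studia Logica} 55, 1995.
\bibitem{FD} D.~Fern\'andez-Duque. Fine selection for intuitionistic modal logic: IK4 and IGL. arXiv:2609.27078, 2026.
\bibitem{FMZ23} D.~Fern\'andez-Duque, B.~McLean, L.~Zenger. A family of decidable bi-intuitionistic modal logics. {\em KR 2023}.
\bibitem{FMZ24} D.~Fern\'andez-Duque, B.~McLean, L.~Zenger. A sound and complete axiomatisation for intuitionistic linear temporal logic. {\em KR 2024}.
\bibitem{Fine} K.~Fine. Logics containing K4. Part II. {\em Journal of Symbolic Logic} 50, 1985.
\bibitem{GJL} S.~G\"oller, J.~C.~Jung, M.~Lohrey. The complexity of decomposing modal and first-order theories. {\em ACM Transactions on Computational Logic} 16, 2015.
\bibitem{GPT} R.~Gor\'e, L.~Postniece, A.~Tiu. Cut-elimination and proof search for bi-intuitionistic tense logic. arXiv:1006.4793, 2010.
\bibitem{KSZ} S.~Kikot, I.~Shapirovsky, E.~Zolin. Filtration safe operations on frames. {\em Advances in Modal Logic} 10, 2014.
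\bibitem{Mairson} H.~Mairson. A simple proof of a theorem of Statman. {\em Theoretical Computer Science} 103, 1992.
\bibitem{Minsky} M.~Minsky. {\em Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Rauszer} C.~Rauszer. An algebraic and Kripke-style approach to a certain extension of intuitionistic logic. {\em Dissertationes Mathematicae} 167, 1980.
\bibitem{SS} K.~Sano, J.~G.~Stell. Strong completeness and the finite model property for bi-intuitionistic stable tense logics. arXiv:1703.02198, 2017.
\bibitem{Schmitz} S.~Schmitz. Complexity hierarchies beyond Elementary. {\em ACM Transactions on Computation Theory} 8, 2016.
\bibitem{Shehtman} V.~Shehtman. Filtration via bisimulation. {\em Advances in Modal Logic} 5, 2005.
\bibitem{Statman} R.~Statman. The typed $\lambda$-calculus is not elementary recursive. {\em Theoretical Computer Science} 9, 1979.
\bibitem{Stockmeyer} L.~Stockmeyer. {\em The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.
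\bibitem{Vorobyov} S.~Vorobyov. The most nonelementary theory. {\em Information and Computation} 190, 2004.
\bibitem{Zenger} L.~Zenger. {\em Intuitionistic Dynamic Logic}. PhD thesis, Ghent University. arXiv:2607.13528, 2026.
\end{thebibliography}
\end{document}
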